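\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{lwe}{The LWE assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Gr}{G_{\rm refl}}
\newcommand{\Gp}{G_{\rm pos}}
\newcommand{\Gv}{G_{\rm voc}}
\newcommand{\Gt}{G_{\rm tied}}

\title{Standard Training Fails to Learn the Digits of a Product\\ Unless Lattice Problems Are Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-variance lower bounds for learning modular multiplication and high-frequency functions need a secret random multiplier and a learner that sees only approximate gradients. We remove both conditions, assuming that Learning with Errors (LWE) is hard for polynomial moduli.

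Our targets are fixed functions of numbers given by their digits: a wave of a known frequency, any digit of $ax\bmod p$ for all but a few known multipliers $a$, and the middle digits of the integer product $xy$. We show that standard training cannot predict them noticeably better than a constant guess in polynomial time. Neither labels nor gradients are noisy, and the batch size, the number of epochs and the loss are arbitrary. The results cover SGD and Adam on dense networks and transformer encoders in every base of at most polynomial size. When the base grows as a small power of the input length, they cover every architecture with randomly initialized token embeddings, including causal transformers. The reason is that multiplication becomes a weak pseudorandom function after a secret relabeling of its input, and training cannot detect the relabeling.
\end{abstract}

\noindent\textbf{Keywords:} integer multiplication $\cdot$ modular multiplication $\cdot$ high-frequency functions $\cdot$ hardness of learning $\cdot$ equivariance $\cdot$ learning with errors

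\section{Introduction}

Threshold circuits of constant depth and polynomial size can multiply and divide integers~\cite{HAB}, so small neural networks can represent these operations. Finding such networks from examples has proved difficult. Transformers trained on multiplication tend to learn the first and last digits of the product and to stall on the middle ones~\cite{Dziri,Bai}. Attempts to learn multiplication modulo a large prime have also had little success~\cite{Lauter}.

Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov~\cite{TTPBA} proposed an explanation. For the target $x\mapsto ax\bmod p$, or one of its bits, they showed that the population gradient has variance $\tilde{\mathcal O}(p^{-1/2})$ over a random choice of $a$. They proved a similar bound for waves $\psi(ax)$. It follows that a method with access to approximate gradients needs many steps.

Two gaps separate this result from the experiments. First, it needs a secret. It says nothing about a particular multiplier, or about the single function $(x,y)\mapsto xy$. Second, actual training uses the gradients of individual examples. Statistical query bounds do not apply to it, since SGD on a suitably designed network can simulate any efficient learning algorithm~\cite{AS}.

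We close both gaps under a standard cryptographic assumption. Some condition on the learner is necessary, because a network could be initialized to compute the target. We use only the symmetry of random initialization. For instance, a model whose token embeddings are drawn independently learns exactly as well after the digits have been renamed. We prove that after a suitable secret renaming, the digits of a product cannot be distinguished from labels that are independent of the input.

The idea is as follows. A digit of a product is a step function of a phase on a torus. We choose $k$ commuting symmetries and apply the $j$th one if a secret bit $s_j$ equals 1. The phase then becomes a polynomial in $\mathbf s$ of degree one or two, whose coefficients depend on the input. We show how to generate a \emph{uniformly distributed} input whose coefficients match a given LWE vector. The LWE sample then supplies the phase up to a small error, and the step function removes that error.

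Section~\ref{main} states the results. Section~\ref{sym} treats the symmetries of training, and Section~\ref{key} contains the reduction from LWE. We apply it to waves in Section~\ref{waves}, to modular multiplication in Section~\ref{modular}, and to integer multiplication in Section~\ref{integer}. Section~\ref{whole} shows that symmetry of the input alone cannot give hardness when the label is the whole product.

\subsection{Related Work}

The variance method of~\cite{TTPBA} comes from~\cite{SSS,Shamir} and was developed further in~\cite{Tak}. Lower bounds from the symmetry of training go back to Ng~\cite{Ng}; see also~\cite{LZA}, and~\cite{Boix} for permutations of tokens. Abbe and Boix-Adser\`a~\cite{AB} used symmetry to prove lower bounds for fixed targets against gradient descent with added noise. Pozdnyakov~\cite{Poz} recently applied their method to the M\"obius function.

The closest result to ours is the second main theorem of~\cite{AB}. It assumes that learning parities with noise is hard, and shows that SGD on a dense network cannot learn $\sum_i x_i\bmod 8$ from labels with Gaussian noise. We take from it the plan of hiding a cryptographic key in a symmetry, which Shamir~\cite{Shamir} had used for algorithms that precondition their data. Our labels are exact, our targets are the arithmetic operations themselves, and we also treat the symmetries of transformers. We know of no earlier superpolynomial lower bound for learning digits of the fixed function $xy$ by noiseless training of deep networks.

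When $a$ is secret, finding it from the leading bits of $ax\bmod p$ is the hidden number problem~\cite{BV}, whose hardness was connected to LWE in~\cite{BLPRS}. Periodic neurons with a secret direction and Gaussian inputs are also hard under lattice assumptions~\cite{SZB}. These reductions place the key in a parameter of the target, and our targets have no unknown parameter.

We use two tools from cryptography: LWE with non-uniform secrets~\cite{GKPV}, and the removal of errors by rounding~\cite{BPR,AKPW}. Sampling a structured input that encodes a given LWE vector is also the idea behind the reduction to sparse LWE in~\cite{BBTV}.

\subsection{Notation}

Numbers are written with $n$ digits in a base $b=b(n)$, where $2\le b\le n^{\mathcal O(1)}$. The digit of $x$ at $b^i$ is $x_i$. We write $\Z_M=\{0,\dots,M-1\}$, and $X\sim\mathcal S$ means that $X$ is uniform on $\mathcal S$. Let $\T=\mathbb R/\Z$, let $\{\theta\}$ be the fractional part of $\theta$, and let $\|\theta\|$ be its distance to $\Z$. The torus $\T^d$ carries the sup metric, and $[\cdot]$ is the Iverson bracket.

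All objects may depend on $n$, which tends to infinity along an arbitrary infinite set of integers. Inequalities are claimed for large $n$. A quantity is \emph{negligible}, written $\negl$, if it is $n^{-\omega(1)}$. An algorithm is \emph{efficient} if it is a family of randomized circuits of polynomial size. Two distributions are \emph{indistinguishable} if every efficient test has negligible advantage between them.

We fix an arbitrary constant $\varepsilon\in(0,1/2)$ and put
\[
k=\lfloor n^{\varepsilon/20}\rfloor,\qquad H_0=\lfloor n^{\log n}\rfloor,\qquad \eta=2^{-k/2}.
\]
Note that $H_0^{C}e^{-ck}$ is negligible for all constants $c,C>0$.

\section{Main results}\label{main}

An example consists of an input, which is one or two $n$-digit numbers, and a label. The following groups act on examples. The first three leave the label unchanged.
\begin{itemize}
\item $\Gr$ replaces the digit $t$ by $b-1-t$ in any chosen set of input positions.
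\item $\Gp$ permutes the positions within each operand.
\item $\Gv$ applies one permutation of the vocabulary $\Z_b$ to all input digits.
\item $\Gt$ applies one permutation of $\Z_b$ to all digits of the input and of the label.
\end{itemize}

\begin{definition}
A learner receives $T$ training examples and the input of a test example, and guesses the test label. It is \emph{$G$-symmetric} if, for every list of $T+1$ examples and every $g\in G$, its probability of a correct guess is unchanged when $g$ is applied to all the examples. A target $f$ with a given input distribution is \emph{$G$-hard} if every efficient $G$-symmetric learner, run on independent correctly labeled examples, succeeds with probability at most $\max_z\Pr[f=z]+\negl$.
\end{definition}

The learner may be designed with full knowledge of the target. As explained in Section~\ref{sym}, training by SGD or Adam is symmetric in the following cases.
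\begin{center}
\begin{tabular}{lp{0.75\textwidth}}
\hline
$\Gr$ & A dense first layer with i.i.d.\ symmetric weights, on centered or one-hot digits.\\
$\Gp$ & A dense first layer with i.i.d.\ weights. Also, a transformer with i.i.d.\ learned position embeddings and unmasked attention over the input.\\
$\Gv$ & Any model that reads digits through a table of i.i.d.\ embeddings.\\
$\Gt$ & Any autoregressive model that reads and writes digits through such tables, for example a causal transformer with any positional encoding.\\
\hline
\end{tabular}
\end{center}

\begin{lwe}
Let $T(\lambda)$ and the prime $q(\lambda)\ge\lambda^2$ be polynomially bounded. Let $\mathbf B\sim\Z_q^{T\times\lambda}$ and $\mathbf w\sim\Z_q^\lambda$, and let $\mathbf z$ have independent $\mathcal N(0,\lambda^2)$ entries rounded to integers. Then circuits of size $\lambda^{\mathcal O(1)}$ distinguish $(\mathbf B,\mathbf{Bw}+\mathbf z\bmod q)$ from a uniform pair with advantage at most $\lambda^{-\omega(1)}$.
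\end{lwe}

By Regev's theorem~\cite{Regev}, this holds unless polynomial-size quantum circuits can approximate the length of the shortest vector of every lattice within a polynomial factor, in infinitely many dimensions. \emph{We assume LWE throughout. Whenever $\Gv$ or $\Gt$ is involved, we also assume $b\ge n^\varepsilon$.}

We begin with waves. For a real number $\beta$, let
\[
N(\beta)=\#\{0\le i<n:\ \|b^i\beta\|\ge 1/(2b)\}.
\]
For $b=2$ this is essentially the number of changes between consecutive bits among the first $n$ bits of $\beta$. A vector $\alpha\in\mathbb R^d$ is \emph{$H$-rough} if $N(\langle h,\alpha\rangle)\ge n^\varepsilon$ for all $h\in\Z^d$ with $0<\|h\|_\infty\le H$. It is \emph{rough} if this holds for some $H=n^{\omega(1)}$.

\begin{theorem}\label{t:wave}
Let $\psi$ be a 1-periodic step function with $n^{\mathcal O(1)}$ steps per period, and let $\alpha\in\mathbb R$ be rough. Then the target $x\mapsto\psi(\alpha x)$, $x\sim\Z_{b^n}$, is hard for each of $\Gr$, $\Gp$ and $\Gv$.
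\end{theorem}

Almost every real $\alpha$ is rough. So is $a/b^n$ for all but $\exp(\mathcal O(n^\varepsilon\log n))$ of the frequencies $a\in\Z_{b^n}$. This gives the waves of~\cite{TTPBA} on $[0,1]$, with the argument presented by its digits. Explicit examples appear in Remark~\ref{r:rough}.

\begin{theorem}\label{t:mod}
Let $p$ be any prime with $n$ digits. There is a set $\mathcal E\subset\Z_p$ of size $\exp(\mathcal O(n^\varepsilon\log n))=p^{o(1)}$ such that the following holds for every position $0\le r<n$.
\begin{enumerate}
\item[(a)] For every $a\in\Z_p\setminus\mathcal E$, the target $x\mapsto(ax\bmod p)_r$, $x\sim\Z_p$, is hard for each of $\Gr$, $\Gp$ and $\Gv$.
\item[(b)] The target $(x,y)\mapsto(xy\bmod p)_r$, $(x,y)\sim\Z_p^2$, is hard for $\Gr$, for $\Gp$, and for $\Gv$ acting on $x$ alone.
\end{enumerate}
\end{theorem}

The last case of (b) describes a model with a separate embedding table for each operand. For integer multiplication the tables may be shared, and the label may contain many digits.

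\begin{theorem}\label{t:int}
Let $R$ be a set of integers at pairwise distances at least $n^\varepsilon$, contained either in $[n^\varepsilon,n)$ or in $[n,2n-n^\varepsilon]$. Give the input $(x,y)\sim\Z_{b^n}^2$ the label $((xy)_r)_{r\in R}$. Let an efficient learner be symmetric under any one of $\Gr$, $\Gp$, $\Gv$, $\Gt$. Then, for every $r\in R$, it guesses the digit $(xy)_r$ of the test example with probability at most
\[
1/b+\negl .
\]
This holds even if it is shown all the other digits of the test label.
\end{theorem}

\begin{remark}
Taking $R=\{r\}$ shows that every digit of $xy$ at distance at least $n^\varepsilon$ from both ends is hard. Larger sets $R$ show that joint training on about $n^{1-\varepsilon}$ digits does not help, even with teacher forcing. Some distance from the ends is needed: for instance, $(xy)_r$ depends only on the last $r+1$ digits of the operands.
\end{remark}

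\begin{remark}
For $\Gr$ and $\Gp$ the theorems include the bases 2 and 10. For $\Gv$ and $\Gt$ the base has to grow, since otherwise a symmetric learner could try all $b!$ relabelings. The condition $b\ge n^\varepsilon$ is met by tokens made of $\lceil\varepsilon\log_{10}n\rceil$ decimal digits.
\end{remark}

\section{Symmetries of training}\label{sym}

The following observation is standard~\cite{Ng,LZA,AB}. As usual, we assume that computed sums do not depend on the order of their terms, and that ties between predictions are broken at random.

\begin{lemma}\label{l:sym}
Suppose that for each $g\in G$ there is a signed permutation $\mathbf Q_g$ of the weights that preserves the law of the initialization. Suppose that the network with weights $\mathbf Q_g\mathbf w$ has the same loss, and the same chance of a correct guess, on an example $ge$ as the network with weights $\mathbf w$ has on $e$. Then training with any update rule that commutes with the maps $\mathbf Q_g$ is $G$-symmetric.
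\end{lemma}

\begin{proof}
Start the run on the original examples at $\mathbf w_0$, and the run on the transformed examples at $\mathbf Q_g\mathbf w_0$. Use the same batches. By the chain rule the gradients are related by $\mathbf Q_g$, so by induction the weights are related by $\mathbf Q_g$ at every step.
\end{proof}

SGD, momentum methods and Adam commute with signed permutations, with or without weight decay and clipping. In the table of Section~\ref{main}, $\mathbf Q_g$ negates or permutes columns of the first layer, permutes the position embeddings, or permutes the rows of the token tables.

Let $P$ be the law of a correctly labeled example, and let $\mu$ be the law of its input. We say that a family $(g_{\mathbf s})_{\mathbf s\in\{0,1\}^k}$ in $G$ \emph{hides} $P$ if there is a law $\nu$ on labels with the following property. For a single secret $\mathbf s\sim\{0,1\}^k$, any polynomial number of independent examples from $g_{\mathbf s}^{-1}P$ is indistinguishable from the same number of independent examples from $\mu\times\nu$.

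If $g_{\mathbf s}$ preserves $\mu$ and fixes labels, then $g_{\mathbf s}^{-1}P$ is the law of $(x,f(g_{\mathbf s}x))$. Hiding then says that $f\circ g_{\mathbf s}$ is a weak pseudorandom function with output law $\nu$.

\begin{lemma}\label{l:hide}
If a family in $G$ hides $P$, then an efficient $G$-symmetric learner has the same success probability on $P$ as on $\mu\times\nu$, up to a negligible term. If $G$ also fixes labels, the target is $G$-hard.
\end{lemma}

\begin{proof}
By symmetry, the success probability on $P$ equals that on $g_{\mathbf s}^{-1}P$ for every $\mathbf s$. Running the learner and checking its guess is an efficient test, which proves the first claim. On $\mu\times\nu$ the success probability is at most $\nu(z^*)$, where $z^*$ is a most likely label. If $G$ fixes labels, testing whether the first label equals $z^*$ shows that $\nu(z^*)\le\Pr[f=z^*]+\negl$.
\end{proof}

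\section{A key theorem}\label{key}

Let $d\in\{1,2\}$, and let $\psi$ be a measurable map from $\T^d$ to a set of $n^{\mathcal O(1)}$ labels. Let $\partial_\delta\psi$ be the set of points on whose closed $\delta$-ball $\psi$ is not constant. We call $\psi$ \emph{tame} if there is $\Lambda$ with $1\le\Lambda\le n^{\mathcal O(1)}$ such that $\partial_\delta\psi$ has measure at most $\Lambda\delta$ for all $\delta>0$. Step functions with polynomially many steps are tame.

Fix a tame $\psi$, an integer $H$ with $n^{\omega(1)}\le H\le H_0$, and an efficiently computable injection $\mathbf S:\{0,1\}^k\to\{0,1\}^K$. A \emph{query} specifies the following data.
\begin{itemize}
\item Independent variables $\xi=(\xi_i)_{i\in I}$, where $I=I_1\sqcup\dots\sqcup I_K$ and $|I|\le n$. Each $\xi_i$ is uniform on a given interval of $\Z_b$ with at least $\max(2,b/k^3)$ elements.
\item Affine maps $c_j(\xi)=c_j(0)+\sum_{i\in I}\xi_i\omega_{ij}\in\T^d$ with rational coefficients, for $j=0,\dots,K$.
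\end{itemize}
The query is \emph{admissible} if two conditions hold for every $j\ge1$.
\begin{enumerate}
\item[(A1)] The map $c_j$ does not depend on the variables in $I_{j+1},\dots,I_K$.
\item[(A2)] For each $h\in\Z^d$ with $0<\|h\|_\infty\le H$, at least $k^7$ indices $i\in I_j$ satisfy $\|\langle h,\omega_{ij}\rangle\|\ge1/(3b)$.
\end{enumerate}

The \emph{real oracle} draws $\mathbf s\sim\{0,1\}^k$ once. On each query it draws a fresh $\xi$ and returns $(\xi,\psi(\Phi))$, where the \emph{phase} is
\begin{equation}\label{phase}
\Phi=c_0(\xi)+\sum_{j=1}^K S_j(\mathbf s)\,c_j(\xi).
\end{equation}
The \emph{null oracle} returns $(\xi,\psi(V))$ with a fresh independent $V\sim\T^d$.

\begin{theorem}\label{t:key}
Let $\mathcal D$ be an efficient oracle algorithm. Suppose that, for all but a negligible fraction of its random choices, all its queries are admissible whatever answers it receives. Then:
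\begin{enumerate}
\item[(i)] $\mathcal D$ distinguishes the real oracle from the null oracle with negligible advantage;
\item[(ii)] with the real oracle, the probability that some phase lies in $\partial_\eta\psi$ is negligible.
\end{enumerate}
\end{theorem}

Part (ii) will let us ignore errors of size $\eta$ in a phase. The proof needs two lemmas. The first is a version of the main result of Goldwasser, Kalai, Peikert and Vaikuntanathan~\cite{GKPV}. We repeat their argument to fix the parameters. Put $\lambda=\lfloor\sqrt k\rfloor$.

\begin{lemma}\label{l:gkpv}
Let the positive integers $T,E$ and the prime $q\ge\lambda^2$ be polynomially bounded. Let $\mathbf U\sim\Z_q^{T\times K}$, $\mathbf e\sim\{-E,\dots,E\}^T$ and $\mathbf S=\mathbf S(\mathbf s)$ with $\mathbf s\sim\{0,1\}^k$. Then an efficient test distinguishes $(\mathbf U,\mathbf{US}+\mathbf e)$ from a uniform pair with advantage at most $T(K+1)\lambda^2/E+\negl$.
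\end{lemma}

\begin{proof}
Let $\mathbf B\sim\Z_q^{T\times\lambda}$ and $\mathbf C\sim\Z_q^{\lambda\times K}$, and let $\mathbf Z$ be a matrix of LWE errors. Applying LWE to one column at a time, we may replace $\mathbf U$ by $\mathbf{BC}+\mathbf Z$. The second component becomes $\mathbf{BCS}+\mathbf{ZS}+\mathbf e$.

Let $\mathbf z$ be a fresh vector of LWE errors. Except with negligible probability, every entry of $\mathbf{ZS}-\mathbf z$ has absolute value at most $(K+1)\lambda^2$. Because $\mathbf e$ is uniform, replacing $\mathbf{ZS}$ by $\mathbf z$ costs at most $T(K+1)\lambda^2/E+\negl$ in total variation.

Since $q$ is prime, $\mathbf S\mapsto\mathbf{CS}$ is a universal hash function, and $\mathbf S$ has min-entropy $k$. By the leftover hash lemma~\cite{HILL}, $(\mathbf C,\mathbf{CS})$ is within $(q^\lambda2^{-k})^{1/2}=\negl$ of $(\mathbf C,\mathbf w)$ with an independent $\mathbf w\sim\Z_q^\lambda$. We have reached $(\mathbf{BC}+\mathbf Z,\ \mathbf{Bw}+\mathbf z)$. By LWE we may replace the second component by a uniform vector, and then the first by a uniform matrix.
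\end{proof}

The second lemma produces variables $\xi$ whose coefficients take prescribed values. Write $\bar c_j=\lfloor q\,c_j\rfloor\in\Z_q^d$, with the floor taken in each coordinate.

\begin{lemma}\label{l:steer}
Let $q$ be polynomially bounded. There is an efficient algorithm that takes an admissible query and $\mathbf u=(u_1,\dots,u_K)\sim(\Z_q^d)^K$, and outputs $\xi'$ such that $(\mathbf u,\xi')$ is within negligible total variation of
\[
\big((\bar c_1(\xi),\dots,\bar c_K(\xi)),\ \xi\big).
\]
The bound is uniform over admissible queries.
\end{lemma}

\begin{proof}
If $X$ is uniform on $L\ge2$ consecutive integers, then
\begin{equation}\label{dirichlet}
|\E e^{2\pi{\rm i}\theta X}|=\Big|\frac{\sin\pi L\theta}{L\sin\pi\theta}\Big|\le1-\tfrac12\min(1,L^2\|\theta\|^2).
\end{equation}
To check this, take $|\theta|\le1/2$. If $L|\theta|\ge1$, the ratio is at most $1/(2L|\theta|)\le1/2$. Otherwise it equals $\prod_{m\ge1}(m^2-L^2\theta^2)/(m^2-\theta^2)$. Every factor lies in $[0,1]$, and the first is at most $1-(L^2-1)\theta^2$.

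Fix $j\ge1$ and any values of the variables in $I_1,\dots,I_{j-1}$. By (A1), $c_j$ is now a function of the variables in $I_j$. By (A2) and~\eqref{dirichlet},
\[
|\E e^{2\pi{\rm i}\langle h,c_j\rangle}|\le\Big(1-\frac1{18k^6}\Big)^{k^7}\le e^{-k/18}\qquad(0<\|h\|_\infty\le H).
\]
The Erd\H os--Tur\'an--Koksma inequality~\cite{KN} gives, for every box $A\subset[0,1)^d$,
\[
|\Pr[c_j\in A]-{\rm vol}(A)|\le C_d\Big(\frac1H+\sum_{0<\|h\|_\infty\le H}|\E e^{2\pi{\rm i}\langle h,c_j\rangle}|\Big)=\negl .
\]
As $q$ is polynomially bounded, every $u\in\Z_q^d$ satisfies
\begin{equation}\label{flat}
\Pr[\bar c_j=u\mid\xi_{I_1},\dots,\xi_{I_{j-1}}]=(1\pm\negl)\,q^{-d}.
\end{equation}

The algorithm treats $j=1,\dots,K$ in order. At stage $j$ it redraws the variables in $I_j$ until $\bar c_j=u_j$, and gives up after $nq^d$ attempts. By~\eqref{flat} it gives up with negligible probability, and by (A1) later stages do not change $\bar c_j$. Without the limit on attempts, a pair $(\mathbf u,\xi)$ with $u_j=\bar c_j(\xi)$ for all $j$ occurs with probability
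\[
\prod_{j=1}^K\frac{q^{-d}\,\Pr[\xi_{I_j}]}{\Pr[\bar c_j=u_j\mid\xi_{I_1},\dots,\xi_{I_{j-1}}]}=(1\pm\negl)\Pr[\xi].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:key}]
Let $\mathcal D$ make at most $T$ queries, and let $\gamma=n^{-C}$ for an arbitrary constant $C>0$. Put $E=\lceil2T(K+1)\lambda^2/\gamma\rceil$. Choose a polynomially bounded prime $q\ge2T\Lambda(E+K+2)/\gamma$, and put $\delta=(E+K+2)/q$.

We simulate an oracle from an instance of Lemma~\ref{l:gkpv} with $2T$ rows. For each query, take $d$ unused rows. They give $\mathbf u\in(\Z_q^d)^K$ and $v\in\Z_q^d$, where $v$ is either $\sum_jS_ju_j+e$ or independent and uniform. Obtain $\xi$ from $\mathbf u$ by Lemma~\ref{l:steer}, put $w=\bar c_0(\xi)+v$, and return $(\xi,\psi(w/q))$. Raise a \emph{flag} if $w/q\in\partial_\delta\psi$. The values of $\psi$ and the flags form tables with $q^d$ entries, so the simulation is efficient.

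Suppose that $v$ is uniform. Then $w$ is uniform and independent of $\xi$. Adding a uniform point of $[0,1/q)^d$ to $w/q$ gives $V\sim\T^d$. A flag implies $V\in\partial_{2\delta}\psi$, and without a flag $\psi(w/q)=\psi(V)$. So some flag is raised with probability at most $2T\Lambda\delta\le\gamma$, and the simulation is within $\gamma+\negl$ of the null oracle.

Now suppose that $v=\sum_jS_ju_j+e$. Looking for a flag is an efficient test, so by Lemma~\ref{l:gkpv} some flag is raised with probability at most $2\gamma+\negl$. Given $\mathbf s$ and the past, $\mathbf u$ is uniform. Hence, up to a negligible error, $\xi$ has the correct law and $u_j=\bar c_j(\xi)$ for all $j\ge1$. The point $w/q$ is then within $(E+K+1)/q$ of the phase~\eqref{phase}. Without a flag, $\psi$ therefore equals $\psi(w/q)$ on the ball of radius $1/q\ge\eta$ around $\Phi$. So the simulation is within $2\gamma+\negl$ of the real oracle, and the event in (ii) has probability at most $2\gamma+\negl$.

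By Lemma~\ref{l:gkpv}, $\mathcal D$ distinguishes the two simulations with advantage at most $\gamma+\negl$. Its advantage between the two oracles is thus at most $4\gamma+\negl$. Neither oracle depends on $C$, and $C$ was arbitrary.
\end{proof}

\section{High-frequency waves}\label{waves}

We first check that roughness is typical.

\begin{lemma}\label{l:count}
The set $\{\beta\in\T:N(\beta)<n^\varepsilon\}$ is covered by at most $(2bn+1)^{n^\varepsilon}$ half-open arcs of length $b^{-n}$.
\end{lemma}

\begin{proof}
Let $\theta_i\in[-1/2,1/2)$ represent $b^i\beta$, and write $b\theta_i=\theta_{i+1}+e_i$. Then $e_i$ is an integer with $|e_i|\le b$, and $e_i=0$ when $|\theta_i|<1/(2b)$. So fewer than $n^\varepsilon$ of $e_0,\dots,e_{n-1}$ are nonzero, and there are at most $(2bn+1)^{n^\varepsilon}$ such sequences. Each determines an arc, because $\theta_0=\sum_{i<n}e_ib^{-i-1}+\theta_nb^{-n}$.
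\end{proof}

\begin{remark}\label{r:rough}
Multiplication by an integer $h\ne0$ preserves the measure on $\T$ and is $|h|$-to-one. So Lemma~\ref{l:count}, a union bound over $|h|\le H_0$ and the Borel--Cantelli lemma give the two claims after Theorem~\ref{t:wave}.

For explicit examples, let $\alpha=a/Q$ with $\gcd(Q,ab)=1$ and $n^{\omega(1)}\le Q\le b^{n^{1-2\varepsilon}}$. For $0<|h|<Q$ we have $\|b^ih\alpha\|\ge1/Q$. This distance is multiplied by $b$ at each step while it is below $1/(2b)$. Hence $N(h\alpha)\ge\lfloor n/(1+\log_bQ)\rfloor$, and $\alpha$ is rough. In particular, the parity of $x\bmod Q$, which equals $[\{x(Q+1)/(2Q)\}\ge1/2]$, is hard in base 2 for every odd $Q$ in this range.
\end{remark}

We will use three families of symmetries. For the first two, choose disjoint sets of positions $A_1,\dots,A_k\subset[0,n-2]$ whose union contains no two consecutive integers. In $\Gr$, let $g_{\mathbf s}$ reflect the digits in $A_j$ for each $j$ with $s_j=1$. In $\Gp$, let it instead exchange $x_i$ and $x_{i+1}$ for each $i\in A_j$.

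For the third family, put $L=2\lfloor b/k^3\rfloor$, so that $b/k^3\le L\le2b/k^3$. Choose disjoint intervals $J_1,\dots,J_k\subset\Z_b$ with $L$ elements each. Let $g_{\mathbf s}\in\Gv$ apply to every digit the permutation
\begin{equation}\label{pi}
\pi_{\mathbf s}(t)=t+\sum_js_j\Delta_j(t),\qquad\Delta_j(t)=(\min J_j+\max J_j-2t)\,[t\in J_j].
\end{equation}
It reverses $J_j$ when $s_j=1$. Since $L$ is even, $\Delta_j(t)\ne0$ for $t\in J_j$.

In all three cases $g_{\mathbf s}x=x+\sum_js_jD_j(x)$, where $D_j(x)$ equals, respectively,
\begin{equation}\label{D}
\sum_{i\in A_j}(b-1-2x_i)b^i,\qquad(b-1)\sum_{i\in A_j}(x_i-x_{i+1})b^i,\qquad\sum_{i<n}\Delta_j(x_i)b^i .
\end{equation}
Put $\kappa=b-1$ for $\Gp$ and $\kappa=-2$ otherwise. A digit $x_i$ with $i\in A_j$ (for $\Gv$, with $x_i\in J_j$) enters $D_j$ with coefficient $\kappa b^i$.

Theorem~\ref{t:wave} is a special case of the next statement, which allows two phases and a second input.

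\begin{theorem}\label{t:general}
Let $d\in\{1,2\}$, let $\psi$ be tame on $\T^d$, and let $b^{n-1}<M\le b^n$. Let $x,y\sim\Z_M$ be independent. Suppose that $\alpha(y)\in\T^d$ can be efficiently computed with error at most $b^{-3n}$. Suppose also that, for some $H_1=n^{\omega(1)}$, it is $H_1$-rough except with negligible probability. Then $(x,y)\mapsto\psi(x\,\alpha(y))$ is hard for each of $\Gr$, $\Gp$, $\Gv$ acting on $x$ alone.
\end{theorem}

\begin{proof}
Put $M'=b^{n-k}\lfloor M/b^{n-k}\rfloor$. We may take $x\sim\Z_{M'}$, at a cost of at most $b^{1-k}$ in total variation per example. The lowest $n-k$ digits of $x$ are then independent and uniform, and independent of the others.

Put $H=\min(\lfloor H_1/b\rfloor,H_0)$. Call $i<n-k-1$ \emph{active} for $(y,h)$ if $\|\kappa b^i\langle h,\alpha(y)\rangle\|\ge1/(2b)$. If $\alpha(y)$ is $H_1$-rough and $0<\|h\|_\infty\le H$, there are at least $n^\varepsilon-k-1\ge k^{20}/2$ active indices. We will choose a family $g_{\mathbf s}$ that preserves $\Z_{M'}$, and sets $I_1,\dots,I_k$, such that except with negligible probability
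\begin{equation}\label{good}
\text{each $I_j$ contains at least $k^7$ active indices for each $h$ with $0<\|h\|_\infty\le H$.}
\end{equation}

\emph{Reflections and permutations of positions.} Give each position an independent uniform color in $\{1,\dots,2k\}$. For $j\le k$, let $I_j=A_j$ consist of those $i<n-k-1$ that have color $j$ and for which $i+1$ has a color larger than $k$. No two selected positions are consecutive. The events $i\in I_j$ have probability $1/(4k)$, and they are independent for indices of equal parity. At least $k^{20}/4$ active indices have equal parity. By the Chernoff bound, \eqref{good} fails for given $j$, $h$ and $y$ with rough $\alpha(y)$ with probability at most $e^{-k}$. Take a union bound over $j$ and $h$, and fix a coloring for which~\eqref{good} fails only for a negligible fraction of $y$. The top $k$ digits are not moved, so $g_{\mathbf s}$ preserves $\Z_{M'}$.

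\emph{Permutations of the vocabulary.} The set $\Z_b$ contains at least $2k$ disjoint intervals with $L$ elements. If $M<b^n$, choose $J_1,\dots,J_k$ among them so as to avoid the top $k$ digits of $M$. Then $\pi_{\mathbf s}$ preserves the comparison of any digit with each of those digits, so $g_{\mathbf s}$ preserves $\Z_{M'}$. If $M=b^n$, any choice will do. Put $I_j=\{i<n-k:x_i\in J_j\}$. Each active index belongs to $I_j$ independently with probability $L/b\ge k^{-3}$, so~\eqref{good} again follows from the Chernoff and union bounds.

\emph{Generating examples.} Draw $x$ and $y$. Keep $y$, the sets $I_j$, and the digits of $x$ outside these sets. Given this information, the digits $\xi_i=x_i$ with $i\in I_j$ are independent and uniform on $\Z_b$ (for $\Gv$, on $J_j$). Let the oracle of Theorem~\ref{t:key} redraw them, with
\[
\mathbf S(\mathbf s)=\mathbf s,\qquad c_0=x\tilde\alpha,\qquad c_j=D_j(x)\tilde\alpha,
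\]
where $\tilde\alpha$ is the rational approximation of $\alpha(y)$. For $j\ge1$, the map $c_j$ involves only the variables in $I_j$, with $\omega_{ij}=\kappa b^i\tilde\alpha$. Thus (A1) holds. Condition (A2) follows from~\eqref{good}, since the approximation changes $\langle h,\omega_{ij}\rangle$ by less than $1/(6b)$.

The real oracle returns the label $\psi((g_{\mathbf s}x)\tilde\alpha)$. By Theorem~\ref{t:key}(ii), it equals $\psi((g_{\mathbf s}x)\alpha(y))$ in all examples, except with negligible probability. The null oracle returns a label independent of the input. By Theorem~\ref{t:key}(i) the family hides the target, and Lemma~\ref{l:hide} applies.
\end{proof}

\section{Application to modular multiplication}\label{modular}

A digit of $ax\bmod p$ is a function of two phases. Either they satisfy no small linear relation, or both are small multiples of a single phase. Theorem~\ref{t:general} covers both cases.

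\begin{proof}[Proof of Theorem~\ref{t:mod}]
Write $p/b^{r+1}=m_r+\rho_r$, with $m_r\in\Z$ and $0\le\rho_r<1$. For $z\in\Z_p$ we have $z/b^{r+1}=m_rz/p+\rho_rz/p$. Therefore
\begin{equation}\label{digit}
z_r=\psi\Big(\frac zp,\frac{m_rz}p\Big),\qquad\psi(v,v')=\big\lfloor b\,\{v'+\rho_r\{v\}\}\big\rfloor .
\end{equation}
At a point of $\partial_\delta\psi$, either $\|v\|\le\delta$, or $v'+\rho_r\{v\}$ is within $2\delta$ of a multiple of $1/b$. So $\psi$ is tame, with $\Lambda=4b+2$.

Let $\mathcal C$ be the set of nonzero residues modulo $p$ of the form $h+h'm_r$, or $h/h'$ with $h'\ne0$, where $|h|,|h'|\le H_0$ and $0\le r<n$. Define
\[
\mathcal E=\{a\in\Z_p:\ N(ac/p)<n^\varepsilon\text{ for some }c\in\mathcal C\}.
\]
Each arc in Lemma~\ref{l:count} contains at most one multiple of $1/p$. Hence
\[
|\mathcal E|\le|\mathcal C|\,(2bn+1)^{n^\varepsilon}=\exp(\mathcal O(n^\varepsilon\log n)).
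\]

Suppose that (a) fails, so that some learner has an inverse polynomial advantage for infinitely many $n$. Let $(h,h')$ be a nonzero integer solution of $h+h'm_r\equiv0\pmod p$ for which $h^*=\max(|h|,|h'|)$ is least. After passing to an infinite subset of these $n$, one of the following cases holds.

\emph{Case 1: $h^*=n^{\omega(1)}$.} Since $a\notin\mathcal E$, the vector $\alpha=(a/p,\ am_r/p)$ is $\min(H_0,h^*-1)$-rough. By~\eqref{digit} the target is $\psi(x\alpha)$, which contradicts Theorem~\ref{t:general} with $M=p$.

\emph{Case 2: $h^*\le n^{\mathcal O(1)}$.} Then $h'\ne0$, because $h^*<p$. Let $c$ be the inverse of $h'$ modulo $p$, and let $\alpha=ac/p$. Since $a\notin\mathcal E$, this number is $H_0$-rough. Modulo 1 we have $ax/p=h'\alpha x$ and $m_rax/p=-h\alpha x$. So the target is $\psi_1(\alpha x)$, where
\[
\psi_1(u)=\psi(h'u,-hu)=\big\lfloor b\,\{-hu+\rho_r\{h'u\}\}\big\rfloor .
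\]
On $[0,1)$ the function $-hu+\rho_r\{h'u\}$ has $|h'|$ linear pieces, with slopes of absolute value at most $2h^*$. Thus $\psi_1$ has $\mathcal O(bh^*)$ steps and is tame. This again contradicts Theorem~\ref{t:general}.

For (b), repeat the argument with $y$ in place of $a$. The two cases do not depend on $y$, and $\Pr[y\in\mathcal E]$ is negligible.
\end{proof}

\section{The case of integer multiplication}\label{integer}

This section proves Theorem~\ref{t:int}. For each group we construct a family that hides the target, with $\nu$ uniform on $\Z_b^R$. Under $\mu\times\nu$ the missing digit is uniform given everything the learner sees, so the theorem then follows from Lemma~\ref{l:hide}.

Take $d=1$, $H=H_0$ and $\psi(v)=\lfloor b\{v\}\rfloor$, so that $(xy)_r=\psi(xy/b^{r+1})$. Put
\[
\theta_{ir}(y)=\sum_{\ell=1}^ky_{r+1-i-\ell}\,b^{-\ell},
\]
omitting the terms whose index lies outside $[0,n)$. We call the digits in this sum the \emph{window} of $(i,r)$. We have $\|b^{i-r-1}y-\theta_{ir}(y)\|\le b^{-k}$. So for integers $X_i$ with $|X_i|\le b^2$,
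\begin{equation}\label{trunc}
\Big\|\frac y{b^{r+1}}\sum_{i<n}X_ib^i-\sum_{i<n}X_i\theta_{ir}(y)\Big\|\le nb^{2-k}\le\eta .
\end{equation}

Each $r\in R$ is assigned its own set $W_r$ of positions of $x$.
\begin{itemize}
\item If $R\subset[n^\varepsilon,n)$, order $R$ increasingly and put $W_r=\{i:r-n^\varepsilon<i\le r-k\}$.
\item If $R\subset[n,2n-n^\varepsilon]$, order $R$ decreasingly and put $W_r=\{i:r-n<i\le r-n+n^\varepsilon-k\}$.
\end{itemize}
In both cases the $W_r$ are disjoint intervals in $[0,n-2]$ with at least $k^{20}/2$ elements each. For $i\in W_r$, the window of $(i,r)$ has all $k$ digits, and
\begin{equation}\label{order}
\text{the window of $(i,r')$ is empty whenever $r'$ precedes $r$.}
\end{equation}

We also record a simple fact. If a window has $k$ uniform digits and $0<|h|\le H_0$, then $0<|\kappa h|<b^k$. So $\kappa h\theta_{ir}(y)$ is uniform on a nontrivial finite subgroup of $\T$, and
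\begin{equation}\label{third}
\Pr\big[\|\kappa h\theta_{ir}(y)\|\ge1/4\big]\ge1/3 .
\end{equation}

\subsection{Reflections and permutations of positions}\label{s:pos}

Use the families of Section~\ref{waves} on $x$ alone, with $A_j=\{0\le i\le n-2:i\equiv jk\pmod{k^2}\}$. By~\eqref{D} we have $g_{\mathbf s}x=\sum_iX_ib^i$. Here $X_i=x_i$ outside the sets $A_j$, and for $i\in A_j$
\[
X_i=x_i+s_j(b-1-2x_i)\qquad\text{or}\qquad X_i=x_i+s_j(b-1)(x_i-x_{i+1}),
\]
according to the group. The truncated phase $\Phi_r=\sum_iX_i\theta_{ir}(y)$ has the form~\eqref{phase} with $\mathbf S(\mathbf s)=\mathbf s$.

To generate an example, draw $x$ and $y$ and go through $R$ in order. At stage $r$, submit the query with phase $\Phi_r$ whose variables are the digits of $x$ in the sets $I_j=A_j\cap W_r$. Replace these digits by the returned values, and use the returned label as the digit at position $r$.

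For $j\ge1$, the map $c_j$ involves only the variables in $I_j$, with $\omega_{ij}=\kappa\theta_{ir}(y)$. This gives (A1). The set $I_j$ has at least $k^{18}/3$ elements, and their windows are disjoint. By~\eqref{third} and the Chernoff bound, (A2) fails for given $r,j,h$ with probability at most $e^{-k}$ over $y$. So all queries are admissible except with negligible probability.

Redrawing keeps $(x,y)$ uniform. By~\eqref{order}, later stages do not change $\Phi_r$. By~\eqref{trunc} and Theorem~\ref{t:key}(ii), the real oracle therefore produces the digits of $(g_{\mathbf s}x)y$ at all positions of $R$, except with negligible probability. The null oracle produces independent uniform digits. By Theorem~\ref{t:key}(i), the family hides the target.

\subsection{A vocabulary shared by both operands}\label{s:voc}

Now $g_{\mathbf s}$ applies the permutation~\eqref{pi} to the digits of both $x$ and $y$. The truncated phase is quadratic in the secret. Using $s_j^2=s_j$, we write it as
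\begin{equation}\label{quad}
\Phi_r=\sum_{i<n}\pi_{\mathbf s}(x_i)\,\theta_{ir}(g_{\mathbf s}y)=c_0+\sum_{j<l}s_js_l\,c_{jl}+\sum_js_j\,c_j .
\end{equation}
Let $\mathbf S(\mathbf s)$ list first the products $s_js_l$ with $j<l$, and then the bits $s_j$. This map is injective. For each coefficient in~\eqref{quad}, we need digits that move it without moving the earlier ones.

Call a digit \emph{marked} if its value lies in $J_1\cup\dots\cup J_k$. We assign types to some of the positions $i\in W_r$, according to $x_i$ and the window of $(i,r)$.
\begin{itemize}
\item The position has type $(j,l)$, where $j<l$, if $x_i\in J_j$ and the window has exactly one marked digit, which lies in $J_l$.
\item The position has type $j$ if $x_i\in J_j$ and the window has no marked digit.
\end{itemize}
The variables of the query at stage $r$ are the digits of $x$ at positions that have a type, grouped by type. Types depend only on $y$ and on which intervals contain the digits of $x$. So, given $y$, the types and the remaining digits, the variables are independent and uniform on their intervals $J_j$. The function $\Delta_j$ is affine on $J_j$, so all coefficients in~\eqref{quad} are affine in the variables.

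A variable of type $(j,l)$ occurs only in $c_0$, $c_{jl}$, $c_j$ and $c_l$. A variable of type $j$ occurs only in $c_0$ and $c_j$. Since the pairs come first, (A1) holds. The next lemma gives (A2).

\begin{lemma}\label{l:type}
Fix a type, a position $i\in W_r$ and an integer $h$ with $0<|h|\le H_0$. With probability at least $k^{-6}/2$, the position $i$ has this type and the coefficient $\omega$ of $x_i$ in the corresponding map satisfies $\|h\omega\|\ge1/(2b)$.
\end{lemma}

\begin{proof}
The event $x_i\in J_j$ has probability $L/b\ge k^{-3}$ and is independent of $y$. A uniform digit is marked with probability $kL/b\le2/k^2$. So the window contains a marked digit with probability at most $2/k$.

For type $j$ we have $\omega=-2\theta_{ir}(y)$. By~\eqref{third}, the required probability is at least $k^{-3}(1/3-2/k)$.

For type $(j,l)$ we have $\omega=-2\Delta_l(t)b^{-\ell}$, where $t$ is the marked digit and $\ell$ is its place in the window. For $t\in J_l$, let $\ell(t)$ be the least integer with $|2h\Delta_l(t)|\,b^{-\ell(t)}<1/2$. Since $2\le|2h\Delta_l(t)|\le2H_0b<b^k/2$, we have $1\le\ell(t)\le k$, and
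\[
\frac1{2b}\le|2h\Delta_l(t)|\,b^{-\ell(t)}<\frac12 .
\]
It is therefore enough that, for some $t\in J_l$, the window has the digit $t$ at place $\ell(t)$ and no other marked digit. These $L$ events are disjoint, and each has probability at least $(1-2/k)/b$. The required probability is at least $k^{-6}(1-2/k)$.
\end{proof}

The set $W_r$ contains at least $k^{19}/3$ multiples of $k$. Their windows are disjoint, so the events of Lemma~\ref{l:type} are independent for them. By the Chernoff bound, fewer than $k^7$ of these events occur with probability at most $e^{-k}$. A union bound over $r$, $h$ and the types gives (A2) except with negligible probability.

Redrawing changes neither the types nor the coefficients $\omega$, so admissibility does not depend on the oracle's answers. The procedure of Section~\ref{s:pos} now shows that the family hides the target, with~\eqref{trunc} applied to $g_{\mathbf s}y$ and $X_i=\pi_{\mathbf s}(x_i)$.

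\subsection{A vocabulary shared with the output}

For $\Gt$, the label digit at position $r$ must be $\pi_{\mathbf s}^{-1}(\psi(\Phi_r))$. We cannot apply $\pi_{\mathbf s}^{-1}$, because $\mathbf s$ is unknown. Instead we guess the digit and let the oracle check the guess.

At stage $r$, draw $z\sim\Z_b$ and submit the query of Section~\ref{s:voc} with the phase
\[
\Phi_r-\frac{\pi_{\mathbf s}(z)}b=\Phi_r-\frac zb-\sum_js_j\frac{\Delta_j(z)}b .
\]
Only constant terms have changed, so admissibility is unaffected. If the returned label is 0, keep the returned variables $\xi$ and use $z$ as the label digit. Otherwise repeat with a fresh $z$, for at most $nb$ trials.

The real oracle returns 0 exactly when $\pi_{\mathbf s}(z)=\psi(\Phi_r)$. For each $\xi$ this holds for exactly one $z$. So a trial succeeds with probability $1/b$, the accepted $\xi$ has the correct law, and the accepted $z$ equals $\pi_{\mathbf s}^{-1}(\psi(\Phi_r))$. The set $\partial_\eta\psi$ is invariant under shifts by $1/b$, so Theorem~\ref{t:key}(ii) still absorbs the error in~\eqref{trunc}.

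With the null oracle, a trial succeeds with probability $1/b$ independently of $(\xi,z)$. The label digits are then uniform and independent of each other and of the input. With either oracle, the trials run out with negligible probability. Hence the family hides the target, and Theorem~\ref{t:int} is proved.\qed

\section{The whole output}\label{whole}

Our theorems restrict the label to a part of the product. For symmetries of the input, some such restriction is necessary.

\begin{theorem}
Let the label of $(x,y)$ be the whole number $xy$, or $xy\bmod p$. There is an efficient learner, symmetric under $\Gr$, $\Gp$ and $\Gv$, whose error probability with $T$ training examples is at most $(nb)^2/(T+1)$.
\end{theorem}

\begin{proof}
The label is a linear function, over $\mathbb Q$ or over $\Z_p$, of the $(nb)^2$ features $[x_i=t][y_{i'}=t']$. The learner uses Gaussian elimination to find the linear functions that fit the training set. If there are some, and they agree on the test input, it outputs their common value. Otherwise it outputs 0. The three groups only permute the features, so the learner is symmetric.

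On correctly labeled data it can err only if the test feature vector lies outside the span of the training vectors. Among $T+1$ vectors in dimension $(nb)^2$, at most $(nb)^2$ lie outside the span of the others. The bound follows because the examples are exchangeable.
\end{proof}

\section{Conclusions and open problems}

Under LWE, the digits of waves, modular products and integer products are hard for standard training even though the target is fixed and known. The proofs use no property of gradient descent other than its efficiency and its symmetry. A method that learns these targets must therefore break the symmetry, for example through numerically structured embeddings or pretraining, or must change the data, for example through intermediate steps or a curriculum. The bounds are asymptotic, and we have not optimized the exponents.

Three questions remain open. The first concerns training on all digits of the product at once, as in the experiments of~\cite{Bai} and the all-bits experiment of~\cite{TTPBA}. Our theorems do not cover this setting, and Section~\ref{whole} shows that symmetries of the input will not suffice for it. The second concerns causal transformers with a fixed vocabulary, for which none of our groups is both available and large. The third concerns $xy\bmod p$ with one embedding table for both operands. For a general prime every digit of $x$ interacts with every digit of $y$, and we do not know how to arrange condition (A1).

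\begin{thebibliography}{99}\small

\bibitem{AB} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022. arXiv:2208.03113.

\bibitem{AS} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS 2020.

\bibitem{AKPW} J. Alwen, S. Krenn, K. Pietrzak and D. Wichs. Learning with rounding, revisited. CRYPTO 2013.

\bibitem{Bai} X. Bai, I. Pres, Y. Deng, C. Tan, S. Shieber, F. Vi\'egas, M. Wattenberg and A. Lee. Why can't transformers learn multiplication? Reverse-engineering reveals long-range dependency pitfalls. arXiv:2510.00184, 2025.

\bibitem{BPR} A. Banerjee, C. Peikert and A. Rosen. Pseudorandom functions and lattices. EUROCRYPT 2012.

\bibitem{BBTV} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. STOC 2025.

\bibitem{Boix} E. Boix-Adser\`a, O. Saremi, E. Abbe, S. Bengio, E. Littwin and J. Susskind. When can transformers reason with abstract symbols? ICLR 2024.

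\bibitem{BV} D. Boneh and R. Venkatesan. Hardness of computing the most significant bits of secret keys in Diffie--Hellman and related schemes. CRYPTO 1996.

\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e. Classical hardness of learning with errors. STOC 2013.

\bibitem{Dziri} N. Dziri et al. Faith and fate: limits of transformers on compositionality. NeurIPS 2023.

\bibitem{GKPV} S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.

\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput. 28, 1999.

\bibitem{HAB} W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci. 65, 2002.

\bibitem{KN} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

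\bibitem{Lauter} K. Lauter, C. Y. Li, K. Maughan, R. Newton and M. Srivastava. Machine learning for modular multiplication. In \emph{Research Directions in Number Theory}, 2026.

\bibitem{LZA} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.

\bibitem{Ng} A. Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML 2004.

\bibitem{Poz} A. Pozdnyakov. On (not) learning the M\"obius function. arXiv:2604.23427, 2026.

\bibitem{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM 56, 2009.

\bibitem{SSS} S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. ICML 2017.

\bibitem{Shamir} O. Shamir. Distribution-specific hardness of learning neural networks. J. Mach. Learn. Res. 19, 2018.

\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

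\bibitem{Tak} R. Takhanov. The informativeness of the gradient revisited. arXiv:2505.22158, 2025.

\bibitem{TTPBA} R. Takhanov, M. Tezekbayev, A. Pak, A. Bolatov and Z. Assylbekov. Gradient descent fails to learn high-frequency functions and modular arithmetic. arXiv:2310.12660, 2023.

\end{thebibliography}

\end{document}
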